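# The Exact Depth Threshold of Softmax Causal Kernel Descent for Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander and Peyré built a causal softmax Transformer that predicts the next token of a sequence $x_{t+1}=f(x_t)$ when $f$ is orthogonal or the sequence is periodic. Their guarantee requires infinite depth, and they conjectured that $n$ layers suffice for a context of length $t$ as soon as $n/t\to\infty$. We prove this conjecture and determine how far it extends. The same Transformer predicts the orbits on the sphere of all entire maps of order less than two, including all polynomial maps. On this class, however, the conjectured depth is insufficient. With unit step size, a depth schedule $n(t)$ predicts every such orbit if and only if $n(t)/t-2\log\log t\to+\infty$. For $t\le n\le t\log t$, the worst-case error caused by finite depth has exact order $e^{-n/2t}\log t$. The lower bound comes from a single map, whose orbits carry small oscillations that resonate with the stack of attention layers. On one such orbit the infinite-depth error tends to zero, while the predictions at depth $t\log\log t$ are unbounded.

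## 1 Introduction

One explanation of in-context learning is that the layers of a Transformer run an optimization algorithm on the prompt (von Oswald et al., 2023; Cheng et al., 2024). Depth then counts iterations. In a causal model, each position also inherits the unfinished computations of the earlier positions, so the number of iterations needed can grow with the context.

Sander and Peyré (2025) give an explicit model in which this can be studied. They stack $n$ copies of an attention layer that performs one step of *causal kernel descent*. For orthogonal and periodic recursions, they show that the prediction error vanishes when first $n\to\infty$ and then $t\to\infty$. With unnormalized attention and a suitable step size, the iteration matrix is nilpotent and $t$ layers suffice. Softmax normalization destroys nilpotency. Their Remark 1 conjectures, on the basis of a spectral radius, that $n/t\to\infty$ is enough in this case. Their experiments suggest that the method also applies to nonlinear maps.

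In this paper, we find the depth that this softmax Transformer needs. Our contributions are as follows.

- In Section 3, we state the main results. Theorem 1 characterizes the depth schedules that predict the orbits of all entire maps of order less than two. Theorem 2 proves the conjecture for the two classes of sequences for which it was made.
- In Sections 4.1 and 4.2, we write the resolvent of the attention matrix as a Kaczmarz iteration with complex step sizes. This gives the upper bounds (Theorem 3).
- In Section 4.3, we construct one map whose orbits attain the bound of Theorem 3 and defeat every schedule below the threshold (Theorem 4).

## 2 Background and related work

**In-context learning.** Ding et al. (2024) show that stacked causal linear attention converges, for a fixed prompt, to online gradient descent. Xu and Fang (2026) relate stacked softmax heads to population gradient descent, for stationary inputs and under a uniform long-context assumption. Neither work treats the joint limit in depth and length considered here.

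**Expressivity.** Furuya et al. (2026) prove that causal Transformers are universal across context lengths when tokens sample paths with a common modulus of continuity. Their network depends on the target and the accuracy. Here the layer is fixed, and the tokens may be chaotic.

**Kaczmarz iterations.** At infinite depth, causal kernel descent is the Kaczmarz algorithm in a Hilbert space. Sander and Peyré analyze it with a theorem of Kwapień and Mycielski (2001). We use instead the square-summability of its residuals, which is classical in online regression (Cesa-Bianchi et al., 1996). Our contribution concerns finite depth.

**Powers of triangular operators.** Chowdhury (2026) computes powers of convex combinations of the identity and uniform causal attention. Descent subtracts attention from the identity, which produces oscillations. The closest analogue is $(I-V)^n$ for the Volterra operator $V$, studied by Montes-Rodríguez et al. (2005). Our logarithm has the same origin as the Lebesgue constants of Fourier series, and the counterexample follows the idea of Fejér's divergence example (see Zygmund, 2002). The added difficulty is that the tokens determine both the operator and the vector on which it acts. We control this feedback with a discrete version of the Landau–Zener transition (Zener, 1932), proved below.

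## 3 Depth for Autoregressive In-Context Learning

**Notations.** We fix a step size $\eta\in(0,2)$. Constants $c,C,t_0$ may depend on $\eta$ and change from line to line. For depth $n$ and context length $t$, we write
$$a=\eta n/t.$$

### 3.1 Framework

**Reproducing kernel Hilbert space.** Let $k(x,x')=e^{\langle x,x'\rangle-1}$ on the unit sphere $S^{d-1}$, and let $\mathcal H$ be its complexified RKHS. The features $\phi(x)=k(x,\cdot)$ are real unit vectors. We write $\phi_s=\phi(x_s)$, and $g^\top h$ for the bilinear extension of the real inner product. Thus $\phi(x)^\top h=h(x)$.

**Assumption 1 (Regular sequences).** *We have $x_t\in S^{d-1}$ and $x_{t+1}=f(x_t)$ for all $t\ge1$, where $f:\mathbb R^d\to\mathbb R^d$ extends to an entire map of order less than two. We call such maps and sequences regular.*

Orthogonal recursions are regular. So are periodic first-order recursions on the sphere, by polynomial interpolation. The Fock space description of the exponential kernel (Bargmann, 1961) gives, for entire $h$,
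$$\|h\|_{\mathcal H}^2\le e\,\pi^{-d}\int_{\mathbb C^d}|h(z)|^2e^{-\|z\|^2}dz .$$
If $h$ has order less than two, it follows that $h\in\mathcal H$, and that the pointwise product $h\phi(x)$ is a bounded Lipschitz function of $x\in S^{d-1}$ with values in $\mathcal H$.

**The model.** Define
$$L_{rs}=k(x_r,x_s)1_{s\le r},\qquad D_r=\sum_{s\le r}L_{rs},\qquad D=\operatorname{diag}(D_r),\qquad A=D^{-1}L .$$
Then $A$ is the causal softmax matrix, and $\max(1,e^{-2}r)\le D_r\le r$. Sander and Peyré (2025, Proposition 5) show that their $n$-layer softmax Transformer, applied to their augmented tokens, outputs $\mathcal M^n(x_{1:t})=u_t^n$, where $u^0=0$ and
$$u_r^{l+1}=u_r^l-\eta\sum_{s\le r}A_{rs}\,(u_s^l-1_{s<r}\,x_{s+1}).$$
This recursion is all we use about the architecture. With $y_s=x_{s+1}$ and $Q=I-\eta A$, it gives
$$u^\star:=\lim_{n\to\infty}u^n=y-L^{-1}y,\qquad u^\star-u^n=Q^nu^\star. \tag{1}$$
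The prediction error splits into a depth error and a context error, with norms
$$\mathcal E_1(n,t)=\|u^n_t-u_t^\star\|,\qquad \mathcal E_2(t)=\|u_t^\star-x_{t+1}\|.$$

### 3.2 Main results

**Theorem 1 (Exact depth threshold).** *For any depth schedule $n(t)$, the following are equivalent.*

1. *For every regular sequence, in every dimension, $\mathcal M^{n(t)}(x_{1:t})-x_{t+1}\to0$.*
2. $\dfrac{\eta\,n(t)}{2t}-\log\log t\to+\infty$.

*Moreover, there is one regular map $f_\star$, independent of $\eta$ and of the schedule, such that whenever condition 2 fails, condition 1 fails on an orbit of $f_\star$.*

No monotonicity is assumed of $n(t)$. For the original instances, the factor $\log\log t$ is not needed.

**Theorem 2 (The conjecture of Sander and Peyré).** *Suppose that the regular sequence $(x_t)$ is periodic, or that $x_{t+1}=\Omega x_t$ with $\Omega\in O(d)$. There is a constant $C_x$, depending on the sequence, such that*
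$$\mathcal E_1(n,t)\le C_x\,e^{-\eta n/2t}\qquad(n\ge t\ge t_0).$$
*In particular, $\mathcal M^n(x_{1:t})-x_{t+1}\to0$ when $t\to\infty$ and $t/n\to0$.*

The proofs, in Appendices A.8 and A.4 respectively, rest on the next section.

## 4 Causal Kernel Descent at Finite Depth

### 4.1 The resolvent as a Kaczmarz iteration

Fix $t$ and truncate all matrices to size $t$. For $\lambda\in\mathbb C\setminus[-1,-1/t]$, set
$$R(\lambda)=(\lambda+A)^{-1}=(\lambda D+L)^{-1}D,\qquad \alpha_s=\frac1{1+\lambda D_s},\qquad B_s=I-\alpha_s\phi_s\phi_s^\top .$$
At $\lambda=0$, the $B_s$ are the Kaczmarz projections $P_s=I-\phi_s\phi_s^\top$.

**Proposition 1.** *Let $v_r=\sum_{s\le r}h_s(x_r)$ with $h_s\in\mathcal H$. Then $\mu=(\lambda D+L)^{-1}v$ is given by*
$$\mu_r=\alpha_rW_r(x_r),\qquad W_1=h_1,\qquad W_{r+1}=B_rW_r+h_{r+1}. \tag{2}$$
*Moreover, for all $g\in\mathcal H$,*
$$\|B_sg\|^2=\|g\|^2-(1+2D_s\operatorname{Re}\lambda)\,|\alpha_sg(x_s)|^2. \tag{3}$$

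See Appendix A.1. By (3), all the $B_s$ are contractions when $\operatorname{Re}\lambda\ge-1/(2t)$. This is the source of the exponent $a/2$. Cauchy's formula turns this observation into four estimates, proved in Appendix A.2. Write $\|v\|_{(t)}^2=\sum_{s\le t}\frac st|v_s|^2$.

**Proposition 2.** *Let $n\ge t\ge t_0$, and let $x_1,\dots,x_t$ be any points of the sphere. For $v\in\mathbb C^t$, $h\in\mathcal H$ and $\mathbf h=(h(x_s))_{s\le t}$,*

- *(i)* $|(Q^nAv)_t|\le Ce^{-a/2}\max_s|v_s|$;
- *(ii)* $|(Q^nv)_t|\le Ce^{-a/2}\sqrt a\,\log t\;\|v\|_{(t)}$;
- *(iii)* $|(Q^nL^{-1}\mathbf h)_t|\le Ce^{-a/2}\|h\|$;
- *(iv)* $|(Q^n\mathbf h)_t|\le Ce^{-a/2}\log t\;\sup_x\|h\phi(x)\|$.

### 4.2 Upper bound

**Theorem 3.** *For every regular map $f$ there is $C_f$ such that all its orbits on the sphere satisfy*
$$\sum_{t\ge1}\mathcal E_2(t)^2\le C_f,\qquad \mathcal E_1(n,t)\le C_f\,e^{-\eta n/2t}\log t\quad(n\ge t\ge t_0).$$

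The proof is in Appendix A.3. The logarithm comes from (iv). For orthogonal and periodic recursions, we show that $A^{-1}y$ is a bounded sequence. Estimate (i) then replaces (iv), which gives Theorem 2.

### 4.3 A matching lower bound

**Theorem 4.** *There are a dimension $d$, an entire map $f_\star$ of order at most one, and an $f_\star$-invariant torus $\mathbb X\subset S^{d-1}$ with the following property. For each $\eta\in(0,2)$ there is $c>0$ such that, for every infinite set $\mathcal I\subset\mathbb N$ and depths $(n(t))_{t\in\mathcal I}$:*

- *(a) if $t\le n(t)\le t\log t$ on $\mathcal I$, then $\mathcal E_1(n(t),t)\ge c\,e^{-\eta n(t)/2t}\log t$ for infinitely many $t\in\mathcal I$;*
- *(b) if $n(t)\le t$ on $\mathcal I$, then $\mathcal E_1(n(t),t)\ge c$ for infinitely many $t\in\mathcal I$.*

*In each case this holds for all $x_1$ in a dense $G_\delta$ subset of $\mathbb X$.*

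For example, when $\eta=1$ and $n(t)=\lfloor t\log\log t\rfloor$, the predictions have norm at least $c\sqrt{\log t}$ infinitely often, although all tokens have norm one.

*Proof sketch.* Case (a) is guided by the following heuristic. For a constant sequence, Laguerre asymptotics suggest that the weight of position $t-j$ in the last row of $Q^n$ behaves like $e^{-a/2}a^{1/4}j^{-3/4}\cos(2\sqrt{aj}+\pi/4)$. A perturbation of the tokens with the same phase and amplitude $\varepsilon(aj)^{-1/4}$ then produces a harmonic series. The perturbation also changes $A$, which shifts the phase by an unbounded multiple of $\varepsilon^2$. We compute this shift and cancel it in advance. We then realize the perturbation on an orbit of a fixed map and apply Baire's theorem. The full proof is in Appendix A.7 and uses the next two propositions.

**The chirp.** Let $t\le n\le t\log t$, let $\tau>0$ be a sufficiently small absolute constant, and put
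$$N=\lfloor t^{1/3}\rfloor,\qquad N_0=\lfloor N^{1-\tau}\rfloor .$$
We write $\tilde O(N^b)$ for $O(N^{b+C\tau})$, where the constant in the exponent is absolute. This absorbs powers of $a$, $\log t$ and $N/N_0$. Fix $\varepsilon\in(0,1)$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, while $o(1)$ refers to $t\to\infty$ with $\varepsilon$ fixed. Define
$$\xi(s)=\sqrt{a/s},\qquad Z(s)=\varepsilon e^{-i\pi/4}(as)^{-1/4+i\varepsilon^2}e^{-2i\sqrt{as}},\qquad F_j=2\operatorname{Re}\big(i\xi(j)Z(j)\big).$$
The exponent $i\varepsilon^2$ is the phase correction.

**Proposition 3 (Resonance).** *Let $e_0,e_1\in\mathcal H$ be real and orthonormal. For $N_0\le j\le N$, let $\psi_j=e_0+\delta_je_1+r_j$ be real unit vectors with $r_j\perp e_1$ and*
$$\delta_j^2+\|r_j\|\le C|Z(j)|^2,\qquad \delta_{j-1}-\delta_j=F_j+\tilde O(N^{-5/4}),\qquad r_{j-1}-r_j=\tilde O(N^{-1}). \tag{4}$$
*Let $0<\omega\le\frac12$ and $J=a/\omega^2$. Let $\bar B_j=I+(\zeta_j-1)\psi_j\psi_j^\top$, where $|\zeta_j-e^{i\omega}|\le C\omega|Z(j)|^2$ and $\prod_j\|\bar B_j\|\le C$. Then, uniformly in $\omega$,*
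$$e^{i\omega N_0}\,e_0^\top\bar B_{N_0+1}\cdots\bar B_N\,e_1=
\begin{cases}2\sqrt\pi\,i\varepsilon\,e^{-ia/\omega}+O(\varepsilon^2)+o(1),&J\in[2N_0,N/2],\\ o(1),&J\notin[N_0/2,2N].\end{cases}$$

See Appendix A.5.

**The map.** For $\theta=(X,Y,b_1,b_2,b_3)$ near $0\in\mathbb R^5$, put
$$\Theta=\frac2{1+\sqrt{1-b_2}}+b_3\frac{\log(1-b_2)}{b_2},\qquad \mathsf c=\cos(\sqrt{b_1}\,\Theta),\qquad \mathsf s=\frac{\sin(\sqrt{b_1}\,\Theta)}{\sqrt{b_1}},$$
$$\Phi(\theta)=\Big(\frac{\mathsf cX-\mathsf sY}{(1-b_2)^{1/4}},\ \frac{b_1\mathsf sX+\mathsf cY}{(1-b_2)^{3/4}},\ \frac{b_1}{1-b_2},\ \frac{b_2}{1-b_2},\ \frac{b_3}{\sqrt{1-b_2}}\Big).$$
The map $\Phi$ is analytic at $0$. Choose a trigonometric polynomial map $\Psi$ with $\Psi-\Phi=O(\|\theta\|^{60})$, by substituting $\sin\theta$ into a Taylor polynomial of $\Phi\circ\arcsin$. Here $\sin$ and $\arcsin$ act coordinatewise. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, define on $\mathbb T^5\times\mathbb T^5\times\mathbb T$
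$$\mathcal F(\theta,\gamma,\sigma)=\big(\cos^2\tfrac\sigma2\,\Psi(\theta)+\sin^2\tfrac\sigma2\,\sin\gamma,\ \ 2\gamma,\ \ 2\sigma\big).$$
When $\sigma=0$, the variable $\theta$ follows $\Psi$. When $\sigma=\pi$, it is reset to $\sin\gamma$.

Let $\Lambda\subset\mathbb Z^{11}$ be a cube centered at $0$ that contains all frequencies of the first component of $\mathcal F$. Embed the torus in the unit sphere of $\mathbb C^\Lambda=\mathbb R^d$ by
$$\iota(z)=|\Lambda|^{-1/2}\big(e^{i\langle l,z\rangle}\big)_{l\in\Lambda},\qquad \mathbb X=\iota(\mathbb T^{11}).$$
Each complex coordinate of $\iota(\mathcal F(z))$ is a quadratic function of $\iota(z)$ times the exponential of a linear function of $\iota(z)$. Taking real and imaginary parts defines an entire map $f_\star$ of order at most one, with $f_\star\circ\iota=\iota\circ\mathcal F$.

Let $x_\star=\iota(0)$, $c_0=\|\partial_X\iota(0)\|$ and $\ell(x)=\langle\partial_X\iota(0),x\rangle/c_0$. Set
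$$\bar\theta(j)=\Big(\tfrac2{c_0}\operatorname{Re}Z(j),\ \tfrac2{c_0}\xi(j)\operatorname{Im}Z(j),\ \tfrac aj,\ \tfrac1j,\ \tfrac{\varepsilon^2}{\sqrt{aj}}\Big).$$
The *ideal sequence* is $\bar x_{t-j}=\iota(\bar\theta(j),0,0)$ for $N_0\le j\le N$, and $\bar x_s=x_\star$ at all other positions.

**Proposition 4 (Planting the chirp).** *Let $\mathcal U\subset\mathbb X$ be open and nonempty. For all large $t$ and all $t\le n\le t\log t$, some orbit of $f_\star$ starting in $\mathcal U$ satisfies*
$$x_t=x_\star,\qquad \sum_{s\le t}\|x_s-\bar x_s\|\le C\log t,\qquad \big\|(\ell(x_{s+1})-\ell(x_s))_s\big\|_{(t)}\le N^{-1/10}. \tag{5}$$

See Appendix A.6.

## Conclusion

For orthogonal and periodic recursions, any superlinear depth suffices for the softmax Transformer of Sander and Peyré, as they conjectured. For all regular recursions, the necessary and sufficient condition is that the depth exceed $(2/\eta)\,t\log\log t$ by an amount much larger than $t$.

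The lower bound concerns this construction, and does not apply to all Transformers. It holds for topologically generic initial tokens, in a dimension that we have not optimized. We do not know the threshold for almost every initial token, or for maps that are only assumed to lie in the RKHS.

## A Proofs

### A.1 Proof of Proposition 1

Put $W_r=\sum_{s\le r}h_s-\sum_{s<r}\mu_s\phi_s$. Row $r$ of $(\lambda D+L)\mu=v$ reads $(1+\lambda D_r)\mu_r=W_r(x_r)$, which gives (2). For (3), expand the square and use $2\operatorname{Re}\alpha_s-|\alpha_s|^2=|\alpha_s|^2(1+2D_s\operatorname{Re}\lambda)$. ∎

The same elimination, applied to a coordinate vector $v$, gives
$$R_{tt}=D_t\alpha_t,\qquad R_{ts}=-\alpha_t\alpha_sD_s\,g_s(x_s)\quad(s<t),\qquad g_s=B_{s+1}\cdots B_{t-1}\phi_t, \tag{6}$$
where we used $B_r^\top=B_r$.

### A.2 Proof of Proposition 2

**Contours.** For $\rho\in[0,\frac12]$ and $\beta\in\{\frac\eta2,\frac{2+\eta}4\}$, consider the circle
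$$\Gamma_{\rho,\beta}=\Big\{\lambda:\ \operatorname{Re}\lambda=-\frac{1-\rho}{2t}-\beta|\lambda|^2\Big\}.$$
It meets the real axis at $-\frac{1-\rho}{2t}+O(t^{-2})$ and $-\frac1\beta+O(t^{-1})$, and $\beta<1$. For $t\ge t_0$ it therefore encloses $[-1,-1/t]$, excludes $0$, and stays at distance at least $c/D_s$ from $-1/D_s$. Hence $|\lambda+1/D_s|\ge c(|\lambda|+1/D_s)$ on it, and
$$|\alpha_s|\le\frac C{1+s|\lambda|},\qquad Q^n=\frac1{2\pi i}\oint_{\Gamma_{\rho,\beta}}(1+\eta\lambda)^nR(\lambda)\,d\lambda. \tag{7}$$

**Stability.** On the circle, since $D_s\le s$,
$$1+2D_s\operatorname{Re}\lambda\ge\rho s/t+\big(1-s/t-2s|\lambda|^2\big).$$
The bracket is nonnegative for $s\le s_0:=t/(1+2t|\lambda|^2)$, and is always at least $-2s|\lambda|^2$. Since $s|\lambda\alpha_s|^2\le C/s$, identity (3) yields
$$\|B_sg\|^2+\rho\tfrac st|\alpha_sg(x_s)|^2\le\big(1+\tfrac Cs1_{s>s_0}\big)\|g\|^2.$$
Let $M=C(1+t|\lambda|^2)^C$. Multiplying these factors, and telescoping along $g_{s-1}=B_sg_s$, gives
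$$\prod_{s\le t}\|B_s\|\le M,\qquad \rho\sum_{s<t}\tfrac st|\alpha_sg_s(x_s)|^2\le M^2. \tag{8}$$
Each $\|B_s\|$ is at least $1$, so $M$ also bounds all partial products.

**Integration.** Take $\beta=(2+\eta)/4$. On the circle, $|1+\eta\lambda|^2=1-\eta(1-\rho)/t-\eta(2\beta-\eta)|\lambda|^2$. For $n\ge t$ and $\rho\in\{0,t/2n\}$, it follows that
$$|1+\eta\lambda|^nM\le Ce^{-a/2}e^{-cn|\lambda|^2}. \tag{9}$$
Also $|\lambda|\ge1/(4t)$ there. The arc-length integrals of $e^{-cn|\lambda|^2}$, $|\lambda|^{-1}$ and $|\lambda|^{-2}$ are thus $O(n^{-1/2})$, $O(\log t)$ and $O(t)$.

Take $\rho=t/2n$. By (6), (8) and Cauchy–Schwarz,
$$|\lambda(Rv)_t|\le CM\sqrt{n/t}\,\|v\|_{(t)}.$$
Integration gives (ii). As $RA=I-\lambda R$, the same bound holds for $|(RAv)_t|$. Together with $\|v\|_{(t)}\le\sqrt t\max|v_s|$, this gives (i).

Now take $\rho=0$. We have $RL^{-1}=\lambda^{-1}L^{-1}-\lambda^{-1}(\lambda D+L)^{-1}$. The first term is holomorphic inside the circle. Apply (2) with $h_1=h$ and $h_s=0$ for $s>1$. The second term, applied to $\mathbf h$, then has last entry at most $CM\|h\|/(t|\lambda|^2)$ in modulus. This gives (iii).

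Finally, $D_rh(x_r)=\sum_{s\le r}(h\phi_s)(x_r)$. Applying (2) with $h_s=h\phi_s$ gives
$$(R\mathbf h)_t=t\alpha_t\,T(\lambda),\qquad T(\lambda)=\frac{W_t(x_t)}t,\qquad |T(\lambda)|\le M\sup_x\|h\phi(x)\|. \tag{10}$$
Since $t|\alpha_t|\le C/|\lambda|$, this proves (iv). ∎

### A.3 Proof of Theorem 3

Let $h$ be a coordinate of $f$, so that $\mathbf h$ is the corresponding coordinate of $y$. At $\lambda=0$, Proposition 1 shows that $\mu=L^{-1}\mathbf h$ satisfies $|\mu_r|^2=\|W_r\|^2-\|W_{r+1}\|^2$, with $W_1=h$. Hence $\sum_r|\mu_r|^2\le\|h\|^2$, which bounds $\mathcal E_2$. The bound on $\mathcal E_1$ follows from (1) and Proposition 2(iii)–(iv). ∎

### A.4 Proof of Theorem 2

By (1) and Proposition 2(i) and (iii), it suffices to show that the infinite sequence $z=A^{-1}y=L^{-1}Dy$ is bounded.

**Periodic recursions.** For a coordinate $h$ of $f$, (2) at $\lambda=0$ gives $z_r=\sum_{s\le r}(h\phi_s)^\top P_s\cdots P_{r-1}\phi_r$. The span of the features $\phi_s$ is finite-dimensional and invariant under every $P_s$. On this span, a product of the $P_s$ over a full period has norm less than one, because a vector whose norm it preserves is orthogonal to every $\phi_s$. The sum is therefore dominated by a geometric series.

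**Orthogonal recursions.** Decompose $x_1$ along the complex eigenspaces of $\Omega$. Each coordinate of $y$ is a finite combination of sequences $(\chi^s)_s$ with $|\chi|=1$. For each $\chi$ that occurs, there is a complex linear form $h$ with $h(x_s)=\chi^s$. We may therefore treat $y_s=\chi^s$.

Here $L$ is Toeplitz and $D_r=\sum_{s\le r}k(x_1,x_s)$. With $g=h\phi_1\in\mathcal H$, we get
$$(Dy)_r=\sum_{s\le r}\chi^{r-s}g(x_s).$$
Lower triangular Toeplitz matrices commute. Writing $\mu=L^{-1}(g(x_s))_s$, we obtain
$$z_r=\sum_{s\le r}\chi^{r-s}\mu_s=\chi^r\,\bar h^\top\sum_{s\le r}\mu_s\phi_s=\chi^r\,\bar h^\top(g-P_r\cdots P_1g).$$
Thus $|z_r|\le2\|h\|\|g\|$. The last assertion of the theorem follows because $\mathcal E_2(t)\to0$. ∎

### A.5 Proof of Proposition 3

We use the Kusmin–Landau inequality (Graham and Kolesnik, 1991, Theorem 2.1). If $\varphi'$ is monotone and $0<\vartheta\le|\varphi'|\le1$ on an interval, then $|\sum e^{i\varphi(j)}|\le C/\vartheta$, the sum running over the integers of that interval.

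Define
$$\Delta_j=e^{i\omega(j-1)}F_j,\qquad H_j=\sum_{N_0<l\le j}\Delta_l,\qquad G_j=\sum_{j<l\le N}\Delta_l,$$
$$q_j=\exp\Big(-\sum_{N_0<l\le j}\bar\Delta_lH_l\Big),\qquad p_j=\exp\Big(-\sum_{j<l\le N}\bar\Delta_lG_l\Big).$$
We have $\delta_j=\tilde O(N^{-1/4})$ and $F_j=\tilde O(N^{-3/4})$, so $\sum F_j^2=o(1)$. Telescoping $|G_l|^2$ and $|H_l|^2$ gives $|p_j|=e^{-|G_j|^2/2+o(1)}$ and $|q_j|=e^{-|H_j|^2/2+o(1)}$. Both are bounded.

**Step 1: an approximate trajectory.** The unit vector $\nu_j=(e_1-\delta_j\psi_j)/\sqrt{1-\delta_j^2}$ is orthogonal to $\psi_j$, so $\bar B_j$ fixes it. By (4), $\psi_j-\psi_{j-1}=-F_je_1+\tilde O(N^{-1})$. It follows that
$$\nu_j=\nu_{j-1}+F_j\psi_{j-1}+\tilde O(N^{-5/4}),\qquad \psi_j=\psi_{j-1}-F_j\nu_{j-1}+\tilde O(N^{-1}). \tag{11}$$
For the first relation, note that up to $\tilde O(N^{-5/4})$, the numerator of $\nu_j$ has increment $F_j\psi_{j-1}+\delta_jF_je_1$, while the change of normalization contributes $-\delta_jF_je_1$.

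Set $V_j=p_j(\nu_j+e^{-i\omega j}G_j\psi_j)$, so that $V_N=e_1+o(1)$. If we replace $\zeta_j$ by $e^{i\omega}$ and drop the errors in (11), then $\bar B_jV_j$ becomes
$$p_j\big((1-\bar\Delta_jG_j)\nu_{j-1}+e^{-i\omega(j-1)}G_{j-1}\psi_{j-1}\big).$$
Hence, wherever $G_j$ is bounded,
$$\|\bar B_jV_j-V_{j-1}\|\le C|F_j||G_j|^2+(\omega+N^{-1/2})\,\tilde O(N^{-1/2})\,|G_j|+\tilde O(N^{-5/4}). \tag{12}$$
Since partial products of the $\bar B_j$ are bounded, these errors add up, at the cost of a constant factor.

**Step 2: no resonance.** Suppose $J\notin[N_0/2,2N]$. The phases $\omega s\pm2\sqrt{as}$ have monotone derivatives $\omega\pm\xi$, of modulus at least $c(\omega+N^{-1/2})$ on $[N_0,N]$. Kusmin–Landau and summation by parts give $G_j=\tilde O(N^{-3/4})/(\omega+N^{-1/2})$. Each error (12) is then $\tilde O(N^{-5/4})$. So $\bar B_{N_0+1}\cdots\bar B_Ne_1=V_{N_0}+o(1)$, and $e_0^\top V_{N_0}=o(1)$, as claimed.

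**Step 3: scalar sums at resonance.** From now on $J\in[2N_0,N/2]$, so $\omega=\xi(J)=\tilde O(N^{-1/2})$. Let
$$J_0=\lfloor J\rfloor,\qquad w=\sqrt{J/\omega},\qquad \langle s\rangle=1+|s-J|/w .$$
Then $J/w=(aJ)^{1/4}$. On $[J/2,2J]$ we have $\xi|Z|\asymp\varepsilon/w$ and $|\omega-\xi(s)|\asymp|s-J|/w^2$. Outside this interval, $|\omega-\xi|\asymp\omega+\xi$ and $1/\langle s\rangle=\tilde O(N^{-1/4})$. We claim that
$$|H_j|\,1_{j\le J_0}+|G_j|\,1_{j\ge J_0}\le C\varepsilon/\langle j\rangle+\tilde O(N^{-1/4}), \tag{13}$$
$$p_{J_0}q_{J_0}=(aJ)^{-i\varepsilon^2}\big(1+O(\varepsilon^2)+o(1)\big), \tag{14}$$
$$H_{J_0}+G_{J_0}=2\sqrt\pi\,i\varepsilon\,(aJ)^{i\varepsilon^2}e^{-ia/\omega}+o(1). \tag{15}$$

*Proof of (13).* For $|s-J|\ge w/2$, put
$$K(s)=\xi e^{i\omega s}\Big(\frac Z{\omega-\xi}-\frac{\bar Z}{\omega+\xi}\Big).$$
Then $|K(s)|\le C\varepsilon/\langle s\rangle+\tilde O(N^{-1/4})$. Differentiating with $Z'=-i\xi Z+O(|Z|/s)$, and integrating over $[j-1,j]$, gives
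$$K(j)-K(j-1)=\Delta_j+O\Big(\frac\varepsilon{w\langle j\rangle^2}\Big)+\tilde O(N^{-5/4}). \tag{16}$$
Write $H_j=K(j)+E_j$ for $j\le J-w$, and $G_j=-K(j)+E_j$ for $j\ge J+w$. The remainder $E_j$ is $\tilde O(N^{-1/4})$ at $N_0$ and at $N$, and its increments are the errors in (16). Summing them proves (13) for $|j-J|\ge w$. The remaining indices satisfy $\sum|\Delta_j|\le C\varepsilon$, which completes the proof.

*Proof of (14).* We evaluate $\sum_{j\le J_0}\bar\Delta_jH_j+\sum_{j>J_0}\bar\Delta_jG_j$. By (13), the indices $|j-J|<w$ contribute $O(\varepsilon^2)+o(1)$. So do the sums $\sum\bar\Delta_jE_j$: summation by parts reduces them to boundary terms of this size and to sums of products of the bound (13) with the errors in (16). It remains to sum
$$\bar\Delta_jK(j)=-\frac{2i\omega\xi^2|Z|^2}{\omega^2-\xi^2}+i\xi^2\Big(\frac{Z^2}{\omega-\xi}+\frac{\bar Z^2}{\omega+\xi}\Big)+\tilde O(N^{-5/4}).$$
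The terms with $Z^2$ and $\bar Z^2$ have phases $\mp4\sqrt{aj}$. Their amplitudes have supremum and total variation $\tilde O(N^{-3/4})$ on each side of $J$. By Kusmin–Landau, their sums are $\tilde O(N^{-1/4})$.

Since $\xi^2|Z|^2=-2\varepsilon^2\xi'$, the first term equals
$$2i\varepsilon^2\,\frac d{ds}\log\frac{\omega+\xi}{|\omega-\xi|}\quad\text{at }s=j .$$
Its total variation is also $\tilde O(N^{-3/4})$, so its sum may be replaced by its integral. The logarithm is $O(1)$ at $N_0$ and $N$, and is $\frac14\log(aJ)+O(1)$ at $J\pm w$. Taking into account the sign in $G_j=-K(j)+E_j$, each side contributes $\frac i2\varepsilon^2\log(aJ)+O(\varepsilon^2)+o(1)$. This proves (14).

*Proof of (15).* Fix $U\ge1$. By (13), the indices with $|j-J|>Uw$ contribute $O(\varepsilon/U)+o(1)$ to $\sum\Delta_j$. For $j=J+wv$ with $|v|\le U$, Taylor's formula gives
$$i\xi Ze^{i\omega(j-1)}=\frac{i\varepsilon}w\,e^{-i\pi/4}(aJ)^{i\varepsilon^2}e^{-ia/\omega}\,e^{iv^2/4}\,(1+o(1)).$$
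The terms containing $\bar Z$ sum to $o(1)$ by Kusmin–Landau. Pass to the Riemann integral, let $U\to\infty$, and use $\int_{\mathbb R}e^{iv^2/4}dv=2\sqrt\pi e^{i\pi/4}$.

**Step 4: matching at $J_0$.** By (13), we have $\sum_{j>J_0}|F_j||G_j|^2=O(\varepsilon^3)+o(1)$ and $\sum_{j>J_0}|G_j|=\tilde O(N^{3/4})$. Thus (12) gives
$$\bar B_{J_0+1}\cdots\bar B_Ne_1=V_{J_0}+O(\varepsilon^3)+o(1).$$

For $j\le J_0$, replace $\zeta_j$ by $e^{i\omega}$ and $\psi_j$ by $\psi_j^\circ=\sqrt{1-\delta_j^2}\,e_0+\delta_je_1$. Call the resulting operators $B_j^\circ$. This changes the product by at most
$$C\omega\sum_{j\le J}|Z(j)|^2\le C\varepsilon^2\omega\sqrt{J/a}=C\varepsilon^2 .$$
Let $\nu_j^\circ=\sqrt{1-\delta_j^2}\,e_1-\delta_je_0$. The frame $(\psi_j^\circ,\nu_j^\circ)$ rotates in a fixed plane, so it satisfies both relations (11) with error $\tilde O(N^{-5/4})$. Set $U_j=q_j(e^{i\omega j}\psi_j^\circ+H_j\nu_j^\circ)$, so that $U_{N_0}=e^{i\omega N_0}e_0+o(1)$. Then
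$$B_j^\circ U_{j-1}=q_{j-1}\big(e^{i\omega j}(1-\bar\Delta_jH_{j-1})\psi_j^\circ+H_j\nu_j^\circ\big)+\tilde O(N^{-5/4}).$$
This differs from $U_j$ by $O(|F_j||H_j|^2)+\tilde O(N^{-5/4})$. By (13), these errors sum to $O(\varepsilon^3)+o(1)$.

As the operators are symmetric, the quantity in the proposition equals
$$U_{J_0}^\top V_{J_0}+O(\varepsilon^2)+o(1)=p_{J_0}q_{J_0}(G_{J_0}+H_{J_0})+O(\varepsilon^2)+o(1).$$
The powers of $aJ$ in (14) and (15) cancel, and the result follows. ∎

### A.6 Proof of Proposition 4

**The ideal orbit.** With $\Theta$ evaluated at $\bar\theta(j)$, direct substitution gives $Z(j-1)/Z(j)=(1-1/j)^{-1/4}e^{i\xi(j)\Theta}$. Hence $\Phi(\bar\theta(j))=\bar\theta(j-1)$. Also $\bar\theta(j)=\tilde O(N^{-1/4})$ for $N_0\le j\le N$.

This orbit is stable in the following sense. Suppose that its initial point $\bar\theta(N)$ and each application of $\Phi$ are perturbed by $O(N^{-11})$.

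- The recursion for $(b_2,b_1,b_3)$ is triangular. Its diagonal derivatives are $1+O(1/j)$, so their products are $\tilde O(1)$. The error is thus $\tilde O(N^{-10})$ in $b_2$, and $\tilde O(N^{-9})$ in $b_1$ and $b_3$.
- The recursion for $(X,Y)$ is linear. Along the ideal values of $b$, its propagator from $j$ to $j'$ sends $X+iY/\xi(j)$ to $X'+iY'/\xi(j')$ by multiplication by $Z(j')/Z(j)$. It therefore has norm $\tilde O(N^{1/2})$.

By induction, the perturbed orbit stays within $O(N^{-7})$ of $\bar\theta(j)$ for $j\ge N_0$.

Since $D\Psi(0)=D\Phi(0)$ is unipotent, we can also fix a norm such that $|\Psi(\theta)|_*\le2^{0.001}|\theta|_*$ near $0$.

**The initial point.** By density of dyadic points, there are an integer $m$ and a point $z^0\in\iota^{-1}(\mathcal U)$ whose orbit has $\gamma_m=0$ and $\sigma_m=\pi$. This orbit is at $0$ from time $m+1$ on. Neither $m$ nor $z^0$ depends on $t$.

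Put $t_1=t-N-1$ and $t_2=t-N_0$. Round $\arcsin\bar\theta(N)$ to a point $\gamma^\circ\in2\pi\,2^{-\lceil11\log_2N\rceil}\mathbb Z^5$, and start from
$$z_1=z^0+\big(0,\ 2^{1-t_1}\gamma^\circ,\ \pi2^{1-t_1}+\pi2^{1-t_2}\big).$$
This point lies in $\iota^{-1}(\mathcal U)$ for large $t$. For $s>m$ we have, modulo $2\pi$,
$$\gamma_s=2^{s-t_1}\gamma^\circ,\qquad \sigma_s=\pi2^{s-t_1}+\pi2^{s-t_2}.$$
The orbit has four phases.

1. At time $m+1$, $\theta=O(4^{m-t_1}+2^{m-t_1}\|\gamma^\circ\|)$. Induction in the norm $|\cdot|_*$ gives $\|\theta_s\|\le C2^{s-t_1}\|\gamma^\circ\|$ for $m<s\le t_1$.
2. At time $t_1$, $\sigma=\pi+O(2^{N_0-N})$. Hence $\theta_{t-N}=\bar\theta(N)+O(N^{-11})$. After $O(\log N)$ further steps, $\gamma$ is zero forever.
3. For $t_1<s\le t_2-6\log_2N$, we have $\sigma_s=O(N^{-6})$. So $\theta_{s+1}=\Phi(\theta_s)+O(N^{-12})$ as long as $\|\theta_s\|\le N^{-1/5}$. By stability and induction, $\theta_{t-j}=\bar\theta(j)+O(N^{-7})$ throughout this phase.
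4. In the remaining steps up to $t_2$, $|\theta_s|_*$ grows by a factor $O(N^{0.006})$, so $\|\theta_s\|\le N^{-1/5}$ still holds. At time $t_2$ we have $\sigma=\pi$ and $\gamma=0$. Thus $x_s=x_\star$ for all $s>t_2$.

**The bounds.** The deviation $\|x_s-\bar x_s\|$ has a bounded sum over phase 1. Apart from this phase, the first $m$ positions and two windows of length $O(\log N)$, it is $O(N^{-6})$. This proves the second bound in (5).

By symmetry of $\Lambda$, the function $\ell\circ\iota$ vanishes on $\{X=0\}$, so $|\ell(x_s)|\le C\|\theta_s\|$. Consider the square of the last norm in (5). The first $m$ positions contribute $O(m^2/t)$. Phase 1 and the two windows contribute $O(N^{-2/5}\log N)$. At most $N$ other increments are nonzero, and each is $\tilde O(N^{-3/4})$. The total is at most $N^{-1/5}$ for large $t$. ∎

### A.7 Proof of Theorem 4

#### Case (a)

Fix a nonempty open set $\mathcal U\subset\mathbb X$, and take the orbit of Proposition 4. Let $\boldsymbol\ell=(\ell(x_s))_s$. By (1), (5) and Proposition 2(ii)–(iii),
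$$\ell(u_t^\star-u_t^n)=(Q^n\boldsymbol\ell)_t+O(e^{-a/2}).$$
Let $\Gamma^+$ be the upper half of $\Gamma_{0,(2+\eta)/4}$, oriented counterclockwise. By (7), (10) with $h=\ell$, and conjugation symmetry,
$$(Q^n\boldsymbol\ell)_t=\frac1\pi\operatorname{Im}\int_{\Gamma^+}(1+\eta\lambda)^n\,t\alpha_t\,T(\lambda)\,d\lambda. \tag{17}$$

By (9), the arc $|\lambda|\ge t^{-1/2}$ contributes $O(e^{-a/2})$. Parametrize the rest by $\kappa=t\operatorname{Im}\lambda$. The arc $\kappa\le\log^2t$ contributes $O(e^{-a/2}\log\log t)$. On the remaining arc, $M\le C$ and $\lambda t=-\frac12+i\kappa+O(\kappa^2/t)$. Setting $\omega=2\arctan\frac1{2\kappa}$, we have
$$1-\frac1{1+\lambda t}=e^{i\omega}+O(1/t),\qquad \frac1\omega=\kappa+O(1/\kappa),\qquad \omega\log t=o(1).$$

**The features of the ideal sequence.** Put $e_0=\phi(x_\star)$, $e_1=\ell\phi(x_\star)$ and $\psi(\theta)=\phi(\iota(\theta,0,0))$. Then $\psi$ is smooth and $\partial_X\psi(0)=c_0e_1$. The function $\delta(\theta)=e_1^\top\psi(\theta)$ is odd, with linear part $c_0X$. In particular, $e_0$ and $e_1$ are orthonormal. The remainder $r=\psi-e_0-\delta e_1$ is orthogonal to $e_1$, and $r(0)=\partial_Xr(0)=0$.

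Along $\bar\theta(j)$, we have $c_0X(j-1)-c_0X(j)=F_j+\tilde O(N^{-5/4})$. The other four coordinates are $O(|Z(j)|^2)$ for large $t$, with increments $\tilde O(N^{-5/4})$. Taylor's formula now shows that $\psi_j=\psi(\bar\theta(j))$ satisfies (4), with $C$ independent of $\varepsilon$.

**Reduction to Proposition 3.** In (10), $W_{s+1}=B_sW_s+\ell\phi_{s+1}$. The sequence $se_1$ satisfies this recursion up to an error of norm at most
$$s|\alpha_s||e_1(x_s)|+\|\ell\phi_{s+1}-e_1\|\le Ct\omega\|x_s-x_\star\|+C\|x_{s+1}-x_\star\|.$$
Summing over $s<t-N$ and using (5) gives $W_{t-N}/t=e_1+o(1)$. The later source terms contribute $O(N/t)$ to $T$. Since $x_t=x_\star$,
$$T(\lambda)=e_0^\top B_{t-1}\cdots B_{t-N}\,e_1+o(1).$$

For $s\ge t-N$, the inequality $1-k(x,x')\le\frac12\|x-x'\|^2$ gives $0\le t-D_s\le t\|x_s-x_\star\|^2+CN$. Hence
$$|1-\alpha_s-e^{i\omega}|\le C\omega\|\bar x_s-x_\star\|^2+C\omega\|x_s-\bar x_s\|+CN/t .$$
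The last two terms sum to $o(1)$ over these positions. We may therefore choose $\zeta_j$ with $|\zeta_j-e^{i\omega}|\le C\omega\|\bar x_{t-j}-x_\star\|^2$ such that
$$\bar B_j=I+(\zeta_j-1)\phi(\bar x_{t-j})\phi(\bar x_{t-j})^\top\qquad\text{satisfy}\qquad \sum_{j=1}^N\|B_{t-j}-\bar B_j\|=o(1).$$
By (8), $\prod\|\bar B_j\|\le C$, and replacing each $B_{t-j}$ by $\bar B_j$ costs $o(1)$ in total. For $j<N_0$ we have $\bar B_je_0=e^{i\omega}e_0$, and $\bar B_{N_0}=I+o(1)$. Thus $T(\lambda)$ equals the quantity in Proposition 3, up to a uniform $o(1)$.

**Integration.** The part of the arc where $J=a/\omega^2\notin[N_0/2,2N]$ contributes $o(e^{-a/2}\log t)$ to (17). The parts where $J\in[N_0/2,2N_0]\cup[N/2,2N]$ have bounded measure for $d\kappa/\kappa$, and contribute $O(e^{-a/2})$. Where $J\in[2N_0,N/2]$,
$$(1+\eta\lambda)^n=e^{-a/2}e^{ia/\omega}(1+o(1)),\qquad t\alpha_t\,d\lambda=(1+o(1))\frac{d\kappa}\kappa .$$
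The phase $e^{ia/\omega}$ cancels that of Proposition 3. This part has measure $(\tau/6+o(1))\log t$, so
$$\ell(u_t^\star-u_t^n)=\frac{\tau}{6\pi}\big(2\sqrt\pi\,\varepsilon+O(\varepsilon^2)+o(1)\big)\,e^{-a/2}\log t .$$
The constant in $O(\varepsilon^2)$ depends only on $\eta$. Fix $\varepsilon$ small enough. As $\ell$ has norm one, we obtain $\mathcal E_1(n,t)>ce^{-a/2}\log t$ for all large $t$, with $c$ independent of $\mathcal U$.

**A single orbit.** For each $t'$, consider the set of $x_1\in\mathbb X$ for which this strict inequality holds at some $t\in\mathcal I$ with $t\ge t'$ and $n=n(t)$. It is open by continuity, and we have shown that it is dense. Baire's theorem, applied to the intersection over $t'$, proves (a).

#### Case (b)

Take $z^0$ and $m$ as in Appendix A.6. Start from $z^0+(0,0,\varepsilon2^{1-t})$, with a new small constant $\varepsilon$. For $m<s\le t+1$, we have $\gamma_s=0$, $\sigma_s=\varepsilon2^{s-t}$ and $\|\theta_s\|\le C_m4^{-t}2^{0.001s}$. For large $t$, the last bound is at most $\varepsilon^22^{s-t}$.

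Let $\tilde\ell(x)=\langle\partial_\sigma\iota(0),x\rangle/c_0$, which has norm one. Write $v_s=\tilde\ell(u_s^\star)=\tilde\ell(x_{s+1})-\mu_s$, where $\mu$ is given by (2) at $\lambda=0$, with $W_1=\tilde\ell\circ f_\star$ and no other source. Since $W_s\perp\phi_{s-1}$, we have $\mu_s=W_s^\top(\phi_s-\phi_{s-1})$. For $m+2\le s\le t$,
$$\phi_s-\phi_{s-1}=2^{s-t}\big(\varepsilon\,\tilde e+O(\varepsilon^2)\big),$$
with a fixed vector $\tilde e$. As $\|W_s\|\le C$, this gives $|\mu_s|\le C\varepsilon2^{s-t}$, and then $\|W_s-W_t\|\le C\varepsilon$. Therefore
$$v_s=2^{s-t}\big(v_t+O(\varepsilon^2)\big)\quad(m+2\le s\le t),\qquad v_t+\mu_t=2c_0\varepsilon+O(\varepsilon^2). \tag{18}$$
Split $v=v'+v''$, supported on $s\le t/2$ and on $s>t/2$ respectively.

**Early positions.** On $\Gamma_{0,\eta/2}$ we have $|1+\eta\lambda|\le1$. When $D_s>2$, we also have
$$|1-\alpha_s|^2=\frac{|\lambda|^2D_s^2}{1-D_s/t+|\lambda|^2(D_s^2-\eta D_s)}\le\frac{D_s}{D_s-\eta}.$$
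Now $\|B_s\|=\max(1,|1-\alpha_s|)\le C$, and $D_s\ge(s-m)(1-C\varepsilon^24^{s-t})$ for $s>m$. It follows that $\prod\|B_s\|\le C_mt^{\eta/2}$. By (6) and (7),
$$|(Q^n)_{ts}|\le C_m\,s\,t^{\eta/2-1}\log t\qquad(s<t).$$
The $v_s$ are bounded, so (18) gives $\sum_{s\le t/2}s|v_s|\le C_m$. Since $\eta<2$, we get $(Q^nv')_t=o(1)$.

**Late positions.** The vectors supported on $s>t/2$ form an $A$-invariant space. Equip it with the norm $\|z\|_\circ=\max_s(3/2)^{t-s}|z_s|$. The relevant entries of $A$ are $O(1/t)$, so $\|A\|_\circ\le C/t$ and $\|Q^l\|_\circ\le C$ for $l\le t$.

More precisely, $A_{rs}=(1+O(\varepsilon^2)+o(1))/r$ for $t/2<s\le r$. The vector $z_s=2^{s-t}1_{s>t/2}$ therefore satisfies $\|tAz-2z\|_\circ=O(\varepsilon^2)+o(1)$. Telescoping over $n\le t$ steps and using (18),
$$(Q^nv'')_t=(1-2\eta/t)^n\,v_t+O(\varepsilon^2)+o(1).$$

Combining the two parts with $\mathcal E_2(t)\ge|\mu_t|$ and (18) gives
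$$\mathcal E_1(n,t)+\mathcal E_2(t)\ge2c_0e^{-2\eta}\varepsilon-C\varepsilon^2-o(1)>2c,$$
for $\varepsilon$ small and $t$ large, with $c$ independent of $\mathcal U$. By Baire's theorem, this holds for infinitely many $t\in\mathcal I$ on a dense $G_\delta$ set of initial tokens. Along each of these orbits $\mathcal E_2(t)\to0$ by Theorem 3, which proves (b). ∎

### A.8 Proof of Theorem 1

Under condition 2, we have $n(t)\ge t$ eventually and $e^{-\eta n(t)/2t}\log t\to0$. Theorem 3 then gives condition 1.

If condition 2 fails, there is an infinite set $\mathcal I$ on which $\eta n(t)/2t\le\log\log t+C'$ for some constant $C'$. Passing to an infinite subset, we may assume that either $n(t)\le t$ on $\mathcal I$, or $t\le n(t)\le t\log t$ on $\mathcal I$. In both cases, Theorem 4 gives an orbit of $f_\star$ with $\limsup_t\mathcal E_1(n(t),t)>0$. Since $\mathcal E_2(t)\to0$ on this orbit, its prediction error does not tend to zero. ∎
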